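\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\rt}{\varnothing}

\title{Quantum Belief Tracking Achieves a Full Quadratic Speed-up\\ in Partially Observable Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent in a partially observable environment must maintain a belief over hidden states throughout an episode. Amplitude amplification accelerates a single belief update, but it has been unclear how much of this advantage survives over many steps, or whether it holds against classical methods other than rejection sampling.

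We answer both questions for environments given by a simulator. With $S$ states, $Y$ observations and $T$ steps, belief tracking takes $T\sqrt{SY}$ quantum queries and $T^2SY$ classical queries. Each expression is both an upper and a lower bound, up to logarithms and a factor $T^\eta$ for any fixed $\eta>0$. We make no assumption of mixing, observability or sparsity. The error is averaged over time and over the histories that the environment generates, under any policy. The quantum algorithm works online, and its memory is polylogarithmic in $S$.

As consequences, we obtain a look-ahead agent whose cost scales as $\sqrt S$, where the previous guarantee for quantum Bayesian reinforcement learning scaled as $S^{2T}$, and an algorithm that samples the posterior of a Bayesian network of width $w$, on typical evidence, in time $2^{w/2}$ times a polynomial.
\end{abstract}

\section{Introduction}
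\label{sec:intro}

Model-based reinforcement learning (RL) in a partially observable Markov decision process (POMDP) rests on the belief, the posterior distribution of the hidden state given everything seen so far \cite{klc}. The belief must be revised after every observation. When the state consists of many variables, the number of states $S$ is exponentially large, and this revision can dominate the cost of acting.

Quantum computers help with one revision. Rejection sampling conditions on evidence $e$ in about $P(e)^{-1}$ trials, and Low, Yoder and Chuang \cite{lyc} reduced this to $P(e)^{-1/2}$ by amplitude amplification \cite{bhmt}. Cunha, Ram\^oa, Sequeira, de Oliveira and Barbosa \cite{qbrl} built a look-ahead agent on this primitive, called Quantum Bayesian Reinforcement Learning (QBRL).

However, neither obvious way of chaining the primitive is satisfactory. If the belief is kept coherent, the evidence is the entire history, and $P(e)^{-1/2}$ is typically exponential in the episode length $T$. If it is measured after each step, it must be represented by a list of samples, and a later observation may single out any of the $S$ states. QBRL takes the second route. Its guarantee requires a number of samples that grows as $S^{2T}$, and its advantage over the classical version of the same algorithm lies anywhere between none and quadratic. Its authors attribute this loss to the sequential use of the primitive. They leave open how to control the accumulated error, and whether quantum speed-ups extend to more efficient classical methods.

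We determine the complexity of sequential belief updating over all algorithms that access the environment through a simulator. Table \ref{tab:main} gives the result, where $Y$ is the number of observations. The speed-up is quadratic in $S$, $Y$ and $T$ simultaneously, and it cannot be improved. In particular, the amortized quantum cost of a step is nearly independent of the length of the episode, whereas the classical cost must grow linearly with it.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & Upper bound & Lower bound\\
\midrule
Classical & $\Ot(T^{2+\eta}SY)$ & $\Omega(T^2SY/\log^2S)$\\[2pt]
Quantum & $\Ot(T^{1+\eta}\sqrt{SY})$ & $\Omega(T\sqrt{SY}/\log S)$\\
\bottomrule
\end{tabular}
\caption{Simulator queries needed to track the belief over a whole episode, with small constant error. Here $\eta>0$ is any constant.}
\label{tab:main}
\end{table}

The algorithm never stores a belief. It runs a quantum walk on the tree of hidden trajectories that agree with the observations. If level $t$ of this tree is weighted by the inverse likelihood of the first $t$ observations, the tree has mass $T$, and its expected electrical resistance is at most $TSY$ in every environment. The walk costs about the square root of the product. The main difficulty is that the $T$ likelihoods are unknown, and estimating them one after another would forfeit the speed-up in $T$. We learn them recursively, from short walks started at posterior samples of past states. An entropy argument shows that these samples rarely need to be replaced. A second use of that argument makes the algorithm online.

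\emph{Paper structure}. Section \ref{sec:related} discusses earlier work, and Section \ref{sec:background} defines the model. Section \ref{sec:algorithm} describes the algorithm. Section \ref{sec:complexity} states the complexity theorems and their consequences, and Section \ref{sec:conclusion} discusses their limitations. All proofs are in Appendices \ref{app:update} and \ref{app:complexity}.

\section{Related work}
\label{sec:related}

The closest line of work is quantum Bayesian inference by amplitude amplification \cite{lyc,qbrl}. Wiebe and Granade \cite{wg} studied the obstacles to coherent Bayesian updating, and Eker et al.\ \cite{qantis,qantis2} ran sequential belief updates for small POMDPs on hardware. A recent algorithm for Feynman--Kac functionals \cite{fk} accelerates the reweighting of whole trajectories. These works do not give a cost that is both sublinear in $S$ and polynomial in $T$ for general environments. Quadratic speed-ups are also known for search in graphical models with a shallow elimination forest \cite{andor}. That parameter is generally larger than the width used here: the natural elimination forest of a dynamic network with $w$ bits per slice has depth of order $w\log T$.

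On the classical side, simulator-based belief tracking is usually done with particle filters \cite{gss,pomcp}. Their time-uniform guarantees typically assume that the dynamics forget the past \cite{delmoral}, as in the recent RL analysis of Tan and Xu \cite{tanxu}. We make no such assumption, and our classical lower bound covers all algorithms.

Our proofs use several known ideas. Sampling by a reversible walk on a tree of partial solutions is due to Sinclair and Jerrum \cite{sj}, and Rohatgi et al.\ \cite{vgb} analyzed such a walk under average-case errors in its weights. The link between quantum walks and electrical resistance is due to Belovs \cite{belovs}. It was applied to backtracking by Montanaro \cite{montanaro}, and Ambainis and Kokainis \cite{ak} used such a walk to estimate tree sizes. We implement the walk as a linear combination of Chebyshev polynomials \cite{cks}. Using the entropy of a hidden state as a budget follows Sharan et al.\ \cite{sklv}. The look-ahead corollary uses trajectory trees \cite{kmn} and the stability method of adaptive data analysis \cite{dwork,bassily}.

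Our contributions are the resistance bound for arbitrary environments, the recursion that learns the weights at nearly the cost of one walk, the online algorithm, and the matching lower bounds.

\section{Background}
\label{sec:background}

\subsection{POMDPs and simulators}

A POMDP has $S\ge2$ states, $A$ actions, $Y\ge2$ observations and a known initial state $s_0$. A random initial state can be produced by one extra step. At time $t=1,\dots,T$ the agent chooses an action $a_t$, a seed $\omega_t$ is drawn uniformly from a finite set $\mathcal X$, and
\[
(s_t,o_t)=G_t(s_{t-1},a_t,\omega_t).
\]
The history is $h_t=(a_1,o_1,\dots,a_t,o_t)$. A \emph{policy} is any randomized rule for choosing $a_t$ from $h_{t-1}$. The \emph{belief} $b_t$ is the law of $s_t$ given $h_t$, and does not depend on the policy.

A classical \emph{query} evaluates the simulator $G$ at one point $(t,s,a,\omega)$. A quantum query applies the unitary that adds this value to an output register. For a dynamic decision network, a query is one evaluation of a time slice.

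\subsection{Inference tasks}

We write $\TV$ for total variation distance. The guarantees below must hold for every POMDP and every policy, with the expectation taken over the history that they generate.

\begin{definition}
A \emph{trajectory sampler} with error $\epsilon$ receives $h_T$ and outputs a sequence of states, whose law $\widehat P(h_T)$ satisfies
\[
\E\,\TV\big(\widehat P(h_T),\,P(s_1,\dots,s_T\mid h_T)\big)\le\epsilon .
\]
A \emph{belief tracker} with error $\epsilon$ receives the pairs $(a_t,o_t)$ one at a time and outputs a state after each. The law $\hat b_t$ of its $t$-th output, when it is fed $h_t$, satisfies
\[
\frac1T\sum_{t=1}^T\E\,\TV(\hat b_t,b_t)\le\epsilon .
\]
\end{definition}

Averaging over histories is necessary. Even for $T=1$, conditioning on an arbitrarily unlikely observation is an unstructured search over $\mathcal X$. Our query counts, on the other hand, are worst-case bounds.

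\subsection{Amplitude amplification}

A \emph{block encoding} of a matrix $X$ is a unitary $\mathsf U$ with known projectors $\Pi,\Pi'$ such that $X=\Pi'\mathsf U\Pi$. Let $\mathsf G=(2\Pi-I)\mathsf U^\dagger(I-2\Pi')\mathsf U$ be its amplitude amplification operator. If $\ket v$ is a right singular vector of $X$ with singular value $\sin(\theta/2)$, then \cite{bhmt,gslw}
\begin{equation}
\Pi\,\mathsf G^i\ket v=\cos(i\theta)\ket v\qquad(i=0,1,2,\dots).
\label{eq:aa}
\end{equation}
A convex combination of block-encoded matrices is block-encoded by preparing the square roots of the coefficients in a control register, applying the controlled unitaries, and undoing the preparation.

\section{Quantum-classical belief tracking}
\label{sec:algorithm}

The algorithm is a classical procedure that calls one quantum subroutine. The subroutine has a classical counterpart of quadratically larger cost, so we treat both versions together.

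\subsection{The tree of consistent trajectories}

A \emph{window} consists of a start state at some time, together with the actions and observations of the next $n$ steps, which we call its \emph{evidence}. When discussing one window we shift its start time to $0$.

A \emph{path} of length $|x|=t$ is a seed sequence $x=(\omega_1,\dots,\omega_t)$ that reproduces $o_1,\dots,o_t$ from the start state under the given actions. It has probability $p(x)=|\mathcal X|^{-t}$, final state $s(x)$ and parent $x^-$. The paths form a tree with root $\rt$. Put
\[
\alpha_t(s)=\sum_{|x|=t,\ s(x)=s}p(x),\qquad Z_t=\sum_s\alpha_t(s),\qquad P_t(x)=\frac{p(x)}{Z_t}\quad(|x|=t).
\]
Thus $Z_t$ is the likelihood of the first $t$ observations, which is nonincreasing in $t$, and $P_t$ is the posterior on paths. Let $Z_{\tau\to t}(s)$ be the likelihood of $o_{\tau+1},\dots,o_t$ from state $s$ at time $\tau$, so that $Z_t=\sum_s\alpha_\tau(s)Z_{\tau\to t}(s)$. The \emph{resistance} at time $u$ is
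\[
\mathcal E_u=\E_{x\sim P_u}\sum_{t=1}^u\frac{Z_{t-1}}{\alpha_t(s(x_{\le t}))},
\]
where $x_{\le t}$ is the prefix of length $t$. We set $\mathcal E_u=\infty$ if $Z_u=0$.

\begin{lemma}
\label{lem:resistance}
If the evidence of a window of length $n$ is generated from its start state under any policy, then $P(\max_{u\le n}\mathcal E_u>\Lambda)\le nSY/\Lambda$ for every $\Lambda>0$.
\end{lemma}

\subsection{The walk}

Fix positive \emph{weights} $w_0,\dots,w_v$ and a number $K\ge1$. Give a path $x$ of length $1\le t\le v$ the mass $\mu(x)=w_tp(x)$, and give the edge from $x^-$ to $x$ the conductance $c(x)=c_tp(x)$, where $c_t=\min(w_{t-1},w_t)$. For a real function $\phi$ on paths of length at most $v$, define
\[
\mathcal Q(\phi)=\sum_{x\ne\rt}\Big[\mu(x)\phi(x)^2+K^2c(x)\big(\phi(x)-\phi(x^-)\big)^2\Big].
\]
The \emph{load} and the \emph{visible load} are, respectively,
\[
W_v=\sum_{t=1}^vw_tZ_t,\qquad V_v=\min\{\mathcal Q(\phi):\phi(\rt)=1\}.
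\]
Let $\psi$ be the minimizer. Informally, $\psi(x)$ measures how well the walk reaches $x$, and $V_v$ is the part of the load that it reaches. Finally, give the root a mass $\mu(\rt)=M\ge w_0$.

\begin{lemma}
\label{lem:walk}
There is a procedure \textsc{Walk} that returns each path $x$, including the root, with probability
\begin{equation}
\frac{\mu(x)}M\left(\frac{M\psi(x)}{M+V_v}\right)^{\nu},
\label{eq:walk}
\end{equation}
and otherwise fails. The states along $x$ are returned as well. Up to total variation error $\gamma$, it can be implemented with $\nu=2$ using $\Oh(K\log(1/\gamma))$ quantum queries, and with $\nu=1$ using $\Oh(K^2\log(1/\gamma))$ classical queries.
\end{lemma}

The ideal weights are $w_t=1/Z_t$. Weights that are too large only increase the load, and the walk can detect this. Weights that are too small can hide part of the posterior without any warning. We therefore call $w_t\in(0,\infty]$ \emph{safe} if $1/w_t\le Z_t$, and design the algorithm to produce only safe weights.

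\begin{lemma}
\label{lem:reach}
For all weights, $0\le\psi\le1$ and $V_v=\sum_{x\neq\rt}\mu(x)\psi(x)\le W_v$. If $w_0,\dots,w_v$ are safe and $\max_{u\le v}\mathcal E_u\le\Lambda$, then, with $\zeta=\sqrt{\Lambda V_v}/K$,
\[
\E_{P_u}(1-\psi)\le\zeta\quad(u\le v),\qquad\text{and hence}\qquad(1-\zeta)W_v\le V_v .
\]
\end{lemma}

\subsection{Learning the weights}
\label{subsec:weights}

Fix a constant recursion depth $k_*$, a power of two $\rho\ge2$, and $\delta\in(0,1/2)$. Put $n_k=\rho^k$ and $m_0=1$, and for $1\le k\le k_*$ define
\begin{gather*}
g=\log_2n_{k_*},\qquad L=2\lceil5000\ln S\rceil\lceil\log_2(n_{k_*}/\delta)\rceil,\qquad R=23g\rho(L+1),\\
B_k=10^{11}m_{k-1},\qquad m_k=5RB_k,\qquad\Lambda_k=2n_kSY/\delta,\qquad K_k=1000R\sqrt{\Lambda_km_k}.
\end{gather*}
The constants are not optimized. Up to logarithms, $R$ is $\rho$ and $m_k$ is $n_k$. Let $\ell$ be a sufficiently large multiple of $1000$, of order $\log(n_{k_*}SY/\delta)$.

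The procedure $\textsc{Weights}_k$ takes a window whose length $n\le n_k$ is a power of two. In describing it we drop the subscript from $B,m,\Lambda,K$. Its walks use this $K$, and root mass $m$ unless stated otherwise. Probabilities are estimated by repetition. Let $\mathcal I=\{0,1,\dots,\lceil\log_2(10^5m\Lambda)\rceil\}$.

A \emph{block} is an interval of times $J=(\tau,\tau+2^j]\subseteq(0,n]$ with $2\le2^j\le n_{k-1}$ and $\tau$ a multiple of $2^j$. We write $(s,J)$ for the window that starts in state $s$ at time $\tau$ and has the evidence of $J$. There are no blocks when $k=1$, so the recursion ends there. The procedure uses three subroutines.

\medskip\noindent\textsc{Extend}$(v)$. For $j\in\mathcal I$ in increasing order, let $\theta=2^jw_v/m$. Estimate within $1/100$ the probability that \textsc{Walk} with weights $(w_0,\dots,w_v,m\theta)$ returns a path of length $v+1$. At the first estimate that is at least $1/25$, set $w_{v+1}=50\theta$. If there is none, terminate $\textsc{Weights}_k$.

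\medskip\noindent\textsc{Draw}$(u)$. Run \textsc{Walk} with weights $w'=(w_0,\dots,w_{u-1},mw_u)$. The draw \emph{succeeds} if it returns a path of length $u$.

\medskip\noindent\textsc{Propose}$(u,J)$, for a block $J=(\tau,\tau']$ with $\tau\le u<\tau'$.
\begin{enumerate}
\item Run \textsc{Draw}$(u)$, and let $s$ be the state of the returned path at time $\tau$.
\item Consider the window from $s$ at time $\tau$ to time $u$, with weights $(w'_\tau,\dots,w'_u)$. For $j\in\mathcal I$ in increasing order, estimate within $1/100$ the probability that \textsc{Walk} on this window, with root mass $M=2^jw'_\tau$, returns the root. Keep the first $M$ whose estimate is at least $1/5$.
\item Call $\textsc{Weights}_{k-1}$ on $(s,J)$, obtaining weights $w^s_t$. Return $\tilde w_t=10^4(M/m)\,w^s_t$ for $u<t\le\tau'$.
\end{enumerate}
If the draw does not succeed or no $M$ is found, return $\tilde w_t=\infty$. The purpose of $M/m$ is to measure how much \textsc{Draw} favours the state $s$. Including it keeps the proposals safe, with good probability, even when \textsc{Draw} is far from the posterior.

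\medskip\noindent$\textsc{Weights}_k$. Set $w_0=1$, run \textsc{Extend}$(0)$, and set $u=1$. Then, for rounds $i=1,\dots,R$, as long as $u<n$:
\begin{enumerate}
\item For each block $J$ that contains $u+1$, run \textsc{Propose}$(u,J)$ independently $\ell$ times. For each $t\in J$ with $t>u$, take the $(\ell/1000)$-th smallest proposal. Tentatively let $w_t$ be the minimum of these values over the blocks, or $\infty$ if there is none.
\item Use a test for $v\in(u,n]$ that passes if $V_v\le(4i-2)B$, and fails if $V_v>(4i-1)B$ or if some weight up to $v$ is infinite. Declare that $u$ passes and $n+1$ fails. By binary search, find $v$ such that $v$ passed and $v+1$ failed. Discard the weights after $v$.
\item If $v=n$, stop. Otherwise run \textsc{Extend}$(v)$ and set $u=v+1$.
\end{enumerate}
Weights that are unassigned at termination are set to $\infty$.

The test in step 2 estimates the probability $(m/(m+V_v))^\nu$ of returning the root. Its values at the two thresholds differ by at least $B/(4m)=1/(20R)$, so $\Ot(R^2)$ walks suffice. Here and below, $\Ot$ hides a power of the logarithm of the parameters, and this power depends only on $k_*$.

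\begin{lemma}
\label{lem:weights}
Suppose that the evidence of a window is generated from its start state under any policy. With probability at least $1-2\delta$, $\textsc{Weights}_k$ returns safe weights with $W_n\le m_k$, and $\max_{u\le n}\mathcal E_u\le\Lambda_k$. It makes $\Ot(\rho^{k+4}\sqrt{SY/\delta})$ quantum queries, or $\Ot(\rho^{2k+5}SY/\delta)$ classical queries.
\end{lemma}

Given these weights, \textsc{Extend} and \textsc{Draw} yield a trajectory sampler (Appendix \ref{app:upper}).

\subsection{Online tracking}
\label{subsec:online}

By appending idle steps, we may assume that $T=2^f$. For a power of two $N$ and $0\le j\le f+1$, put
\[
\tau_j(t)=2^j\lfloor t/2^j\rfloor,\qquad d_j=\max(1,2^j/N).
\]
Besides the history, the tracker stores only states $y_0,\dots,y_{f+1}$, all initially equal to $s_0$. The state $y_j$ is its current guess for $s_{\tau_j(t)}$.

At time $t$, the tracker goes through $j=f,f-1,\dots,0$. If $d_j$ divides $t$, it runs the trajectory sampler on the window from $y_{j+1}$ at time $\tau_{j+1}(t)$ to time $t$, and replaces $y_j$ by the sampled state at time $\tau_j(t)$. It then outputs $y_0$. Guesses about the distant past are thus expensive to refresh, but they are refreshed rarely.

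\section{Complexity analysis}
\label{sec:complexity}

\subsection{Query complexity}

Fix $\eta>0$. In the following theorems, $\Ot$ hides a power of $\log(TSY/\epsilon)$ that depends on $\eta$, and $C$ is an absolute constant.

\begin{theorem}
\label{thm:classical}
There is a classical trajectory sampler with error $\epsilon$ that makes $\Ot(T^{2+\eta}SY\epsilon^{-3})$ queries, and a classical belief tracker that makes $\Ot(T^{2+\eta}SY\epsilon^{-5})$ queries in total. If $\epsilon\le10^{-3}$ and $T\ge C\log S$, every classical algorithm for either task needs $\Omega(T^2SY/\log^2S)$ queries.
\end{theorem}

\begin{theorem}
\label{thm:quantum}
There is a quantum trajectory sampler with error $\epsilon$ that makes $\Ot(T^{1+\eta}\sqrt{SY}\,\epsilon^{-3/2})$ queries, and a quantum belief tracker that makes $\Ot(T^{1+\eta}\sqrt{SY}\,\epsilon^{-7/2})$ queries in total. If $\epsilon\le10^{-3}$ and $T\ge C\log S$, every quantum algorithm for either task needs $\Omega(T\sqrt{SY}/\log S)$ queries.
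\end{theorem}

The memory of these algorithms is polynomial in $T$ and $\log(SYA|\mathcal X|/\epsilon)$. Their number of other operations exceeds the query bound by at most such a polynomial. No quantum random-access memory is used. The lower bounds hold with a single action, and even if the whole history is given in advance.

\subsection{Look-ahead planning}

An agent that acts on the output of a tracker creates feedback, because future evidence then depends on the stored guesses. Running about $\sqrt T$ independent trackers controls this effect.

Let $A\ge2$, fix a look-ahead horizon $H$, and suppose the simulator is defined up to time $T+H$. A \emph{plan} $\kappa$ assigns an action to each observation string of length less than $H$. Let $J_t(\kappa)$ be its expected $H$-step return from the belief $b_t$, where the return is a known function of the states and actions, scaled to $[0,1]$. Exact look-ahead plays the first action of a plan that maximizes $J_t$.

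\begin{corollary}
\label{cor:planning}
There is a quantum agent that at each time $t$ selects a plan $\kappa_t$ and plays its first action, such that, along its own trajectory,
\[
\frac1T\sum_{t=0}^{T-1}\E\Big[\max_\kappa J_t(\kappa)-J_t(\kappa_t)\Big]\le\epsilon .
\]
Its amortized number of queries per step is
\[
\Ot\Big(\sqrt T\,Y^{H-1}\log A\,\big(T^\eta\sqrt{SY}+A^H\big)\Big)\cdot\mathrm{poly}(1/\epsilon).
\]
\end{corollary}

For fixed $A,Y,H$ and $\epsilon$, this is $\Ot(T^{1/2+\eta}\sqrt S)$ per step. The bound for QBRL contains the factor $S^{2(T+H-1)}$ \cite[Appendix B]{qbrl}, although it is stated for each step with high probability rather than on average.

\subsection{Inference in Bayesian networks}

Consider a Bayesian network on binary variables $X_1,\dots,X_T$, listed in topological order, whose conditional probabilities are given as finite binary fractions. Some variables are designated as evidence. The \emph{width} $w$ of the ordering is the maximum, over $t$, of the number of non-evidence variables among $X_1,\dots,X_t$ that have a child after $X_t$.

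\begin{corollary}
\label{cor:bn}
Let the evidence $e$ be drawn from the network. A quantum algorithm samples the remaining variables from their posterior, with expected total variation error $\epsilon$, in time $2^{w/2}\,\mathrm{poly}$ and in polynomial space. The polynomials are in the size of the network and $1/\epsilon$.
\end{corollary}

Variable elimination along the same ordering uses tables of size $2^w$. Quantum rejection sampling \cite{lyc} costs $P(e)^{-1/2}$, which can be exponential in the number of evidence variables even at constant width.

\section{Conclusion}
\label{sec:conclusion}

The quadratic advantage of a quantum belief update extends to entire episodes. It holds against every classical simulator-based method, applies to the state space and the episode length as well as to the rarity of observations, and is optimal up to logarithms and $T^\eta$.

The results have several limits. They concern histories generated by the model, and the tracking error is a time average. They count simulator calls: our circuits spend $\mathrm{poly}(T)$ further gates per call, so the speed-up in $T$ is a statement about queries, while the speed-up in $S$ and $Y$ also holds for gates. Any difference in cost between a classical and a coherent call, such as the dependence on in-degree discussed in \cite{lyc,qbrl}, multiplies our bounds. The lower bounds use time-dependent dynamics, or equivalently stationary dynamics with $T$ actions.

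We do not know whether the factor $\sqrt T$ in Corollary \ref{cor:planning} is necessary, or whether the width in Corollary \ref{cor:bn} can be replaced by treewidth.

\appendix

\section{Quantum belief update}
\label{app:update}

\subsection{Resistance and visible load}

\begin{proof}[Proof of Lemma \ref{lem:resistance}]
We have $\alpha_t(s)/Z_{t-1}=P(s_t=s,o_t\mid h_{t-1},a_t)$. Hence $\chi_t=Z_{t-1}/\alpha_t(s_t)$ is the reciprocal of the conditional probability of the realized pair $(s_t,o_t)$. Its conditional mean is the number of possible pairs, which is at most $SY$. Since $\chi_t\ge0$, the process $\mathcal E_u=\E[\chi_1+\dots+\chi_u\mid h_u]$ is a nonnegative submartingale with $\E\,\mathcal E_n\le nSY$. Doob's maximal inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reach}]
The minimizer is unique, and truncating a function to $[0,1]$ does not increase $\mathcal Q$. Thus $0\le\psi\le1$. Write $\mathcal Q(\cdot,\cdot)$ for the associated bilinear form. Minimality gives $\mathcal Q(\phi,\psi)=0$ whenever $\phi(\rt)=0$, and therefore
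\begin{equation}
\mathcal Q(\phi,\psi)=\phi(\rt)V_v\quad\text{for every }\phi .
\label{eq:euler}
\end{equation}
Taking $\phi=1$ gives $V_v=\sum_{x\ne\rt}\mu(x)\psi(x)=\sum_{u=1}^vw_uZ_u\E_{P_u}\psi\le W_v$.

For the second part, let $F(y)$ be the probability that $x\sim P_u$ has prefix $y$. If $|y|=t\le u$, then
\[
\frac{F(y)}{p(y)}=\frac{Z_{t\to u}(s(y))}{Z_u}\le\frac1{\alpha_t(s(y))}.
\]
Safety and $Z_t\le Z_{t-1}$ give $c_t\ge1/Z_{t-1}$. Hence $\sum_{y\neq\rt}F(y)^2/c(y)\le\mathcal E_u\le\Lambda$. Telescoping along paths and applying Cauchy--Schwarz,
\[
\E_{P_u}(1-\psi)=\sum_{y\ne\rt}F(y)\big(\psi(y^-)-\psi(y)\big)\le\sqrt\Lambda\,\sqrt{\mathcal Q(\psi)/K^2}=\zeta .
\]
Substituting this into the formula for $V_v$ gives $V_v\ge(1-\zeta)W_v$.
\end{proof}

\subsection{Implementing the walk}

\begin{proof}[Proof of Lemma \ref{lem:walk}]
Encode a path by its length, its seeds and its states. Define the extension operator by
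\[
\mathsf E\ket x=|\mathcal X|^{-1/2}\sum_{y:\,y^-=x}\ket y\qquad(|x|<v).
\]
It is block-encoded with $\Oh(1)$ queries: append a uniform superposition of seeds, compute the next state and observation, and project on the required observation. The span of the paths is invariant under $\mathsf E$ and $\mathsf E^\dagger$, and we work in this span.

Let $\Pi_t$ project on length $t$. Put $\bar w_0=M$ and $\bar w_t=w_t$ for $t\ge1$, and define
\[
\mathsf D=\sum_{t=1}^v\sqrt{c_t/\bar w_t}\;\Pi_t-\mathsf E\sum_{t=1}^v\sqrt{c_t/\bar w_{t-1}}\;\Pi_{t-1},\qquad\mathsf F=(I+K^2\mathsf D^\dagger\mathsf D)^{-1}.
\]
The coefficients are known and at most $1$, so $\mathsf D/2$ is also block-encoded with $\Oh(1)$ queries.

For $\ket\phi=\sum_x\sqrt{\mu(x)}\phi(x)\ket x$ and $x\neq\rt$, we have $\bra x\mathsf D\ket\phi=\sqrt{c(x)}\,(\phi(x)-\phi(x^-))$. By \eqref{eq:euler},
\[
\bra\phi\mathsf F^{-1}\ket\psi=M\phi(\rt)+\mathcal Q(\phi,\psi)=(M+V_v)\phi(\rt)
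\]
for every $\phi$. It follows that
\begin{equation}
\mathsf F\ket\rt=\frac{\sqrt M}{M+V_v}\ket\psi .
\label{eq:resolvent}
\end{equation}
Applying a block encoding of $\mathsf F$ to $\ket\rt$ and measuring therefore gives \eqref{eq:walk} with $\nu=2$.

To encode $\mathsf F$, choose $r\in(0,1)$ with $r/(1-r)^2=K^2$, so that $1/(1-r)=\Oh(K)$. The Poisson kernel identity gives
\[
\frac1{1+4K^2\sin^2(\theta/2)}=\frac{1-r}{1+r}\Big(1+2\sum_{i\ge1}r^i\cos(i\theta)\Big).
\]
The coefficients on the right are positive and sum to $1$. By \eqref{eq:aa} for $X=\mathsf D/2$, the operator $\mathsf F$ is the corresponding convex combination of the operators $\Pi\mathsf G^i\Pi$. Truncating at $i=\Oh(K\log(1/\gamma))$ gives the stated error and cost. All coefficients are explicit, and each application of $\mathsf G$ uses a number of gates polynomial in the length of the encodings.

For the classical version, use the following Markov chain. From a path of length $t$, move to its parent with probability $c_t/(2\bar w_t)$. With probability $c_{t+1}/(2\bar w_t)$, draw a seed, and append it if it produces the required observation. In all other cases stay put. Here $c_0=c_{v+1}=0$. Viewing $\mu$ as a diagonal matrix, the transition matrix is $\mathsf P=I-\frac12\mu^{-1/2}\mathsf D^\dagger\mathsf D\mu^{1/2}$.

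Run this chain from the root for a number of steps that is geometric on $\{0,1,\dots\}$ with mean $2K^2$. The resulting kernel is $(I+2K^2(I-\mathsf P))^{-1}=\mu^{-1/2}\mathsf F\mu^{1/2}$. By \eqref{eq:resolvent}, its $(\rt,x)$ entry is $\mu(x)\psi(x)/(M+V_v)$, which is \eqref{eq:walk} with $\nu=1$. Truncate the run after $\Oh(K^2\log(1/\gamma))$ steps.
\end{proof}

\section{Complexity analysis}
\label{app:complexity}

We first define good evidence and show that it is likely (\ref{app:good}). We then prove that $\textsc{Weights}_k$ is safe on all evidence and efficient on good evidence (\ref{app:correct}). The upper bounds, lower bounds and corollaries follow in \ref{app:upper}--\ref{app:cor}.

\subsection{Good evidence}
\label{app:good}

Consider a window given to $\textsc{Weights}_k$ and a block $J=(\tau,\tau']$. For $\tau\le t\le\tau'$, let
\begin{equation}
\pi_t(s)=\alpha_\tau(s)Z_{\tau\to t}(s)/Z_t
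\label{eq:pi}
\end{equation}
be the posterior of $s_\tau$ at time $t$. Put $t_0=\tau$, and let $t_{j+1}$ be the first $t\in J$ after $t_j$ with $\TV(\pi_t,\pi_{t_j})>1/100$, if there is one. We call $t_1,t_2,\dots$ the \emph{jumps} of $J$.

\begin{definition}
A block $J$ is \emph{irregular at time $\sigma$} if either
\begin{enumerate}
\item[(a)] it has more than $L$ jumps up to time $\sigma$, or
\item[(b)] some $t\in J$ with $t\le\sigma$ satisfies $\pi_t\{s:(s,J)\text{ is not $(k-1)$-good up to }t\}>1/10$.
\end{enumerate}
The window is \emph{$k$-good up to $\sigma$} if $\max_{u\le\sigma}\mathcal E_u\le\Lambda_k$ and at most $22g\rho$ blocks are irregular at time $\sigma$.
\end{definition}

The definition is well founded because there are no blocks for $k=1$. Goodness up to $\sigma$ does not depend on the evidence after $\sigma$, and it implies goodness up to every earlier time.

\begin{lemma}
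\label{lem:good}
If the evidence of a window of length $n\le n_k$ is generated from its start state under any policy, it is $k$-good up to $n$ with probability at least $1-\delta n/n_k$.
\end{lemma}

\begin{proof}
We use induction on $k$. By Lemma \ref{lem:resistance}, the resistance condition fails with probability at most $\delta n/(2n_k)$. This settles $k=1$. For $k>1$, fix a block $J$.

Consider (a), and let $\mathsf H$ denote entropy in nats. The process $\pi_t$ is a martingale. For stopping times $t\le t'$ with values in $[\tau,\tau']$, optional stopping and Pinsker's inequality give
\[
\E[\mathsf H(\pi_t)-\mathsf H(\pi_{t'})\mid h_t]=\E[\mathrm{KL}(\pi_{t'}\|\pi_t)\mid h_t]\ge2\,\E[\TV(\pi_{t'},\pi_t)^2\mid h_t].
\]
Apply this to consecutive jumps, replacing a missing jump by $\tau'$, and sum. Conditionally on the history at any $t_j$, the expected number of further jumps is at most $L_0=\lceil5000\ln S\rceil$. Hence $2L_0$ further jumps occur with conditional probability at most $1/2$. Iterating, (a) has probability at most $2^{-L/(2L_0)}\le\delta/n_{k_*}$.

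Consider (b). Given $h_\tau$ and $s_\tau$, the evidence of $J$ is generated from $s_\tau$ under some policy. By induction, $(s_\tau,J)$ fails to be $(k-1)$-good up to $\tau'$ with probability at most $\delta|J|/n_{k-1}$. The quantity in (b) is the conditional probability, given $h_t$, that this failure has occurred by time $t$. It is therefore a submartingale, and (b) has probability at most $10\delta|J|/n_{k-1}$.

Blocks have at most $g$ different lengths, and those of each length partition $(0,n]$. The expected number of irregular blocks is thus at most $11g\delta n/n_{k-1}$. By Markov's inequality, it exceeds $22g\rho$ with probability at most $\delta n/(2n_k)$.
\end{proof}

\subsection{Correctness of the recursion}
\label{app:correct}

\begin{lemma}
\label{lem:correct}
On every window, with probability at least $1-\delta$, the output of $\textsc{Weights}_k$ has both of the following properties.
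\begin{enumerate}
\item[(i)] All weights are safe.
\item[(ii)] If the window is $k$-good up to $\sigma$, then $W_\sigma\le m_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Three kinds of unlikely event can occur: a walk deviates from its ideal law, an estimate misses its tolerance, or a Chernoff bound for $\ell$ proposals fails. The whole recursion contains $\mathrm{poly}(n_{k_*},\log(SY/\delta))$ such events. At a logarithmic cost, their probabilities can be made to sum to at most $\delta$.

We argue by induction on $k$. We may assume that walks are exact, that estimates are within tolerance, and that recursive calls satisfy (i) and (ii). Formally, we couple the algorithm to a run in which a bad estimate is replaced by the true value, and a bad recursive output by the weights $1/Z_t$. These weights satisfy (i) and (ii) because $m_{k-1}\ge n_{k-1}$.

\medskip\noindent\emph{Safety of \textsc{Extend}.}
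By \eqref{eq:walk}, the probability being estimated is at most $\theta Z_{v+1}$. An accepted $\theta$ therefore has $\theta Z_{v+1}\ge0.03$, and $50\theta$ is safe.

\medskip\noindent\emph{Safety of the proposals.}
Let $V(s)$ be the visible load of the window in step 2 of \textsc{Propose}, and put $U(s)=w'_\tau+V(s)$. If $M$ is accepted, then $M/(M+V(s))\ge0.19$. Any $M\ge V(s)$ would be accepted, since the root then has probability at least $1/4$. The candidates start at $w'_\tau$ and double, so the first accepted one satisfies
\begin{equation}
U(s)/6\le M\le2U(s).
\label{eq:anchor}
\end{equation}

Let $\psi$ be the minimizer for the walk in \textsc{Draw}, and let $x$ be a path of length $\tau$. The terms of $\mathcal Q$ below $x$ are $p(x)$ times the form of the window that starts from $s(x)$. On the descendants of $x$, the function $\psi$ is therefore $\psi(x)$ times the minimizer for that window. By Lemma \ref{lem:reach}, the sum of $\mu(y)\psi(y)$ over paths $y$ of length $u$ with prefix $x$ is at most $p(x)U(s(x))$. By \eqref{eq:walk},
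\[
P(\text{\textsc{Draw} succeeds and has state $s$ at time $\tau$})\le\alpha_\tau(s)U(s)/m .
\]
The recursive call gives $1/w_t^s\le Z_{\tau\to t}(s)$. Together with \eqref{eq:anchor}, this yields
\[
\E\frac1{\tilde w_t}\le\sum_s\frac{\alpha_\tau(s)U(s)}m\cdot\frac{6m}{10^4U(s)}\,Z_{\tau\to t}(s)=\frac{6Z_t}{10^4}.
\]
Each proposal is thus unsafe with probability at most $6/10^4$. By a Chernoff bound, fewer than $\ell/1000$ of them are unsafe, so the selected one is safe. A minimum of safe weights is safe. This proves (i), with no assumption on the evidence.

\medskip
For (ii), let $\sigma$ be the last time up to which the window is $k$-good. We may assume $\sigma\ge1$. Consider any walk with safe weights, last level $u\le\sigma$ and load at most $101m$. Lemma \ref{lem:reach} gives $\zeta\le\sqrt{101}/1000$, and so
\begin{equation}
\E_{P_u}\psi^\nu\ge1-2\zeta\ge0.96 .
\label{eq:96}
\end{equation}

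\medskip\noindent\emph{Progress of \textsc{Extend}.}
Suppose $v<\sigma$ and $W_v\le m$. We claim that \textsc{Extend}$(v)$ succeeds, with $w_{v+1}Z_{v+1}\le100$. We have $1\le w_vZ_v\le m$ and $1\le Z_v/Z_{v+1}\le\mathcal E_{v+1}\le\Lambda$. Hence some candidate $\theta$ has $1\le\theta Z_{v+1}<2$. For this candidate the weights are safe and the load is at most $3m$. By \eqref{eq:walk} and \eqref{eq:96}, the probability being estimated is at least $0.96/16=0.06$. Either this candidate or a smaller one is accepted, which proves the claim.

\medskip\noindent\emph{Accuracy of \textsc{Draw}.}
Suppose that $u\le\sigma$, $W_u\le m$ and $\xi=w_uZ_u\in[1,100]$. The weights $w'$ have load at most $(1+\xi)m$. The draw therefore succeeds with probability at least $0.96\,\xi/(2+\xi)^2\ge0.009$. Given success, its law is proportional to $P_u\psi^\nu$. This is $P_u$ conditioned on an event of probability at least $1-2\zeta$, so it is within $2\zeta\le0.04$ of $P_u$.

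\medskip\noindent\emph{Cut points.}
Divide $(0,n]$ into intervals of length $\min(n,n_{k-1})$, and repeatedly halve any interval that is a block irregular at time $\sigma$. This leaves at most $\rho+22g\rho\le23g\rho$ pieces. Each is a single time or a block that is not irregular. The \emph{cut points} are the right endpoints of the pieces, together with the jumps up to $\sigma$ of the pieces that are blocks. There are at most $R$ cut points.

We prove by induction that, if round $i$ starts with $u<\sigma$, then
\begin{equation}
W_u\le(4i-3)B\qquad\text{and}\qquad w_uZ_u\le100 .
\label{eq:invariant}
\end{equation}
We also prove that the round assigns weights at least up to $z$, the smaller of $\sigma$ and the first cut point after $u$. For $i=1$, \eqref{eq:invariant} follows from the progress of \textsc{Extend}.

\medskip\noindent\emph{The proposals before $z$ have small load.}
We claim that the tentative weights satisfy
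\begin{equation}
\sum_{u<t<z}w_tZ_t\le B .
\label{eq:increment}
\end{equation}
This is trivial if $z=u+1$. Otherwise the piece containing $u+1$ is a block $J=(\tau,\tau']$ with $\tau\le u$ and $z\le\tau'$. It is not irregular and has no jump in $(u,z)$. Hence $\TV(\pi_t,\pi_u)\le1/50$ for $u\le t<z$.

Fix $t\in(u,z)$. Call a run of \textsc{Propose}$(u,J)$ \emph{useful at $t$} if its draw succeeds and its state $s$ satisfies the following four conditions.
\begin{enumerate}
\item $(s,J)$ is $(k-1)$-good up to $z-1$.
\item $\pi_t(s)\ge\pi_u(s)/2$.
\item $U(s)\le1020\,m\,\pi_u(s)/\alpha_\tau(s)$.
\item $Z_\tau/\alpha_\tau(s)\le10\Lambda$.
\end{enumerate}
Let $s\sim\pi_u$. Condition 1 fails with probability at most $0.1+0.02$, because (b) does not hold at time $z-1$. Condition 2 fails with probability at most $2\,\TV(\pi_t,\pi_u)\le0.04$. Conditions 3 and 4 each fail with probability at most $0.1$ by Markov's inequality, since
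\[
\E_{\pi_u}\frac{U(s)\alpha_\tau(s)}{\pi_u(s)}\le\sum_s\alpha_\tau(s)U(s)\le\sum_{j=\tau}^uw'_jZ_j\le102m,
\qquad
\E_{\pi_u}\frac{Z_\tau}{\alpha_\tau(s)}\le\max(1,\mathcal E_u)\le\Lambda .
\]
The sampling error of \textsc{Draw} adds $0.04$. A run is thus useful with probability at least $0.009\cdot0.6>0.005$. By a Chernoff bound, at least $2\ell/1000$ runs are useful at $t$.

In a useful run, conditions 3 and 4 and the safety of $w'_\tau$ give $V(s)\le10200\,m\Lambda w'_\tau$. Some $M$ is therefore accepted. By \eqref{eq:anchor}, conditions 2 and 3, and \eqref{eq:pi},
\[
\tilde w_tZ_t\le10^4\cdot4080\,\frac{\pi_t(s)Z_t}{\alpha_\tau(s)}\,w_t^s\le10^8\,w_t^sZ_{\tau\to t}(s).
\]
At least $\ell/1000$ useful proposals are no smaller than the selected one. Hence
\[
w_tZ_t\le\frac{1000}\ell\sum_{\text{runs useful at }t}10^8\,w_t^sZ_{\tau\to t}(s).
\]
Now sum over $t$. Every run that appears satisfies condition 1, so (ii) for its recursive call gives $\sum_{u<t<z}w_t^sZ_{\tau\to t}(s)\le m_{k-1}$. There are $\ell$ runs, so the total is at most $10^{11}m_{k-1}=B$. This proves \eqref{eq:increment}.

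\medskip\noindent\emph{Completing the round.}
By \eqref{eq:invariant} and \eqref{eq:increment}, every $v'\in(u,z)$ has $V_{v'}\le W_{v'}\le(4i-2)B$ and passes the test. The binary search therefore returns $v\ge z-1$.

Let $\bar v=\min(v,\sigma)$. Adding levels cannot decrease the visible load, so $V_{\bar v}\le V_v\le(4i-1)B\le m$. Lemma \ref{lem:reach} applies to $\bar v$ with $\zeta\le1/(1000R)$, and gives
\[
W_{\bar v}\le V_{\bar v}+2\zeta m\le4iB .
\]
If $v\ge\sigma$, this proves (ii), because accepted weights are never changed. Otherwise \textsc{Extend}$(v)$ succeeds and adds at most $100\le B$ to the load. This gives \eqref{eq:invariant} for $i+1$, at the new position $v+1\ge z$.

Each round thus reaches a new cut point or reaches $\sigma$. After at most $R$ rounds, weights have been assigned up to $\sigma$, and $W_\sigma\le(4R+1)B\le m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
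Correctness follows from Lemmas \ref{lem:good} and \ref{lem:correct}. Each of the $R=\Ot(\rho)$ rounds makes $\Ot(1)$ recursive calls and runs $\Ot(\rho^2)$ walks. Also $K_k=\Ot(\rho^{k+1}\sqrt{SY/\delta})$. The quantum query count therefore satisfies
\[
Q_k\le\Ot(\rho)\,Q_{k-1}+\Ot(\rho^3K_k),\qquad Q_0=0,
\]
and the classical count satisfies the same recurrence with $K_k^2$ in place of $K_k$. Since $k$ is bounded by a constant, the stated bounds follow.
\end{proof}

\subsection{Upper bounds in Theorems \ref{thm:classical} and \ref{thm:quantum}}
\label{app:upper}

\emph{Trajectory sampling.}
Append idle steps so that $T$ is a power of two. Take $k_*=\lceil5/\eta\rceil$ and $\delta=\epsilon/4$. Let $\rho\ge2$ be the least power of two with $\rho^{k_*}\ge T$, so that $\rho\le2T^{1/k_*}$.

Run $\textsc{Weights}_{k_*}$. Then recompute $w_T$ by \textsc{Extend}$(T-1)$, so that $w_TZ_T\in[1,100]$. Finally, run \textsc{Draw}$(T)$ with $K/\epsilon$ in place of $K$, up to $\Oh(\log(1/\epsilon))$ times, and output the states of the first successful draw. If any stage fails, output arbitrary states.

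The conclusion of Lemma \ref{lem:weights} fails with probability at most $\epsilon/2$. When it holds, the analysis of \textsc{Extend} and \textsc{Draw} above applies. Each draw succeeds with probability at least $0.009$, and a successful draw is within $2\sqrt{101}\,\epsilon/1000$ of $P_T$. The remaining failure probabilities can be made to sum to $\epsilon/4$. The expected error is therefore at most $\epsilon$. The cost is that of Lemma \ref{lem:weights} plus $\Ot(K/\epsilon)$ quantum or $\Ot(K^2/\epsilon^2)$ classical queries, which is within the stated bounds.

\medskip\noindent\emph{Belief tracking.}
Use the algorithm of Section \ref{subsec:online} with a trajectory sampler of error $\epsilon'$. Fix $t$. Write $\tau_j=\tau_j(t)$, and let $r_j=d_j\lfloor t/d_j\rfloor$, which for $j\le f$ is the last time at which $y_j$ was refreshed. Then $\tau_{j+1}\le r_{j+1}\le r_j<r_{j+1}+d_{j+1}$. None of $\tau_j$, $\tau_{j+1}$ and $y_{j+1}$ changes after that refresh and up to time $t$. Define
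\begin{align*}
e_j(t)&=\E\,\TV\big(\text{law of $y_j$ given $h_t$},\ P(s_{\tau_j}\mid h_{r_j})\big),\\
\Delta_j(t)&=\E\,\TV\big(P(s_{\tau_{j+1}}\mid h_{r_{j+1}}),\ P(s_{\tau_{j+1}}\mid h_{r_j})\big).
\end{align*}
We have $e_{f+1}(t)=0$, and $e_0(t)$ is the tracking error at time $t$.

Suppose that $y_{j+1}$ were drawn from $P(s_{\tau_{j+1}}\mid h_{r_j})$. The sampler's start state and evidence would then have the joint law of the true state and evidence, so its expected error would be at most $\epsilon'$. An exact sampler started in this way would produce $P(s_{\tau_j}\mid h_{r_j})$, by the Markov property. Since Markov kernels do not increase total variation,
\[
e_j(t)\le e_{j+1}(t)+\Delta_j(t)+\epsilon' .
\]

The term $\Delta_j(t)$ vanishes if $j=f$, if $d_{j+1}=1$, or if $t=T$. In the other cases, Pinsker's inequality gives
\[
2\Delta_j(t)^2\le\mathsf H(s_{\tau_{j+1}}\mid h_{r_{j+1}})-\mathsf H(s_{\tau_{j+1}}\mid h_{r_{j+1}+d_{j+1}}).
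\]
While $\tau_{j+1}$ stays fixed, $r_{j+1}$ takes $N$ values equally often. The corresponding right-hand sides telescope to at most $\ln S$. Hence the time average of $\Delta_j$ is at most $\sqrt{\ln S/(2N)}$, and
\[
\frac1T\sum_{t=1}^Te_0(t)\le(f+1)\Big(\epsilon'+\sqrt{\ln S/(2N)}\Big).
\]
Take $\epsilon'=\epsilon/(4(f+1))$ and $N=\Theta((f+1)^2\epsilon^{-2}\ln S)$. The right-hand side is then at most $\epsilon/2$, which allows for the factor $2$ lost by padding $T$.

Level $j$ makes at most $TN/2^j$ calls to the sampler, on windows of length at most $2^{j+1}$. Summing over $j$ gives $\Ot(T^{1+\eta}\sqrt{SY}\epsilon^{-7/2})$ quantum queries, or $\Ot(T^{2+\eta}SY\epsilon^{-5})$ classical queries.\qed

\subsection{Lower bounds in Theorems \ref{thm:classical} and \ref{thm:quantum}}
\label{app:lower}

\emph{The environment.}
Let $N=\lfloor S/2\rfloor Y$, $d=\lceil\log_2S\rceil$ and $n=\lfloor(\lfloor T/2\rfloor-1)/(d+1)\rfloor$. Then $N\ge\max(2,SY/3)$ and $n=\Theta(T/\log S)$. By the choice of $C$, we may assume that $n$ exceeds any given constant. Let $f_1,\dots,f_n:[nN]\to[N]$ be independent uniformly random tables, and take $\mathcal X=[2nN]$.

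A state is a pair $(\beta,y)$, where $\beta$ is a bit and $y\in[\lfloor S/2\rfloor]$. The first step sets $\beta$ to the parity of the seed and reveals nothing. The bit never changes afterwards. There follow $n$ rounds of $d+1$ steps each. The first step of round $r$ computes
\[
z_r=\begin{cases}f_r(\omega)&\text{if $\beta=1$ and $\omega\le nN$},\\ 1+(\omega\bmod N)&\text{otherwise}.\end{cases}
\]
It reads $z_r$ as a pair $(y,o)$, stores $y$ and emits $o$. The next $d$ steps emit the bits of $y$. After the last round, which ends by time $T/2$, the environment is idle. The history is thus equivalent to $z=(z_1,\dots,z_n)$, and a simulator query costs at most two queries to the tables.

\medskip\noindent\emph{Inference detects $\beta$.}
Given $\beta=0$, the vector $z$ is uniform and independent of $f$. Given $\beta=1$, the pair $(f,z)$ can be generated in the same way, after which each table $f_r$, independently with probability $1/2$, has one uniformly chosen entry overwritten by $z_r$. Under this coupling,
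\[
k_r:=|f_r^{-1}(z_r)|=k_r^0+\beta e_r ,
\]
where the $k^0_r$ are independent $\mathrm{Bin}(nN,1/N)$ variables, $e_r\in\{0,1\}$, and $\E e_r=(1-1/N)/2\ge1/4$. The pair $(k^0,e)$ is independent of $\beta$.

Let $q=P(\beta=1\mid f,z)$ and $X=\sum_r(k_r-\E k_r)$. The standard deviation of $X$ is at most $n+n/2$. Also $\E[(2q-1)X]=\E[(2\beta-1)X]\ge n/8$. By Cauchy--Schwarz, $\E(2q-1)^2\ge1/144$.

An algorithm with error $\epsilon$ yields a bit $\hat\beta$ with $\E|P(\hat\beta=1\mid f,z)-q|\le2\epsilon$. For a sampler, read this bit from the last state. For a tracker, read it from the output at a uniformly random time $t>T/2$. Therefore
\begin{equation}
P(\hat\beta=1\mid\beta=1)-P(\hat\beta=1\mid\beta=0)=\E[(2q-1)(2\hat\beta-1)]\ge\frac1{144}-4\epsilon>\frac1{400}.
\label{eq:advantage}
\end{equation}
Under both values of $\beta$, the vector $z$ is uniform. Given $z$, the likelihood ratio of $f$ between $\beta=1$ and $\beta=0$ is
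\begin{equation}
\prod_{r=1}^n\Big(\frac12+\frac{k_r}{2n}\Big).
\label{eq:ratio}
\end{equation}

\medskip\noindent\emph{Classical algorithms.}
Fix $z$ and the algorithm's coins, and assume that no entry is read twice. Suppose that $i$ entries of $f_r$ have been read and that $j$ of them equal $z_r$. The factor that this table contributes to the likelihood ratio of the transcript is
\[
\lambda=\frac12+\frac{j+(nN-i)/N}{2n}\ge\frac12 .
\]
Reading one more entry multiplies it by $1+(\mathbf 1[\text{entry}=z_r]-1/N)/(2n\lambda)$. The $\chi^2$ divergence between the two conditional laws of this entry is therefore at most $1/(Nn^2)$, and so is their KL divergence. By the chain rule and Pinsker's inequality, $Q$ table queries give advantage at most $\sqrt{Q/(2Nn^2)}$. By \eqref{eq:advantage}, $Q=\Omega(Nn^2)=\Omega(T^2SY/\log^2S)$.

\medskip\noindent\emph{Quantum algorithms.}
We use the following result of Nayak and Wu \cite{nw}: distinguishing strings in $\{0,1\}^m$ of weight $a$ from those of weight $a+1$, with bounded error, takes $\Omega(\sqrt{a(m-a)})$ quantum queries.

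By \eqref{eq:ratio}, under either value of $\beta$ the tables are uniform given $z$ and the counts $k=(k_r)$. Let $\mathsf A(z,k)$ be the probability that $\hat\beta=1$ on such tables. Inequality \eqref{eq:advantage} says that $\E[\mathsf A(z,k^0+e)-\mathsf A(z,k^0)]>1/400$. Except with probability $2n\exp(-n/12)\le1/800$, every $k_r^0$ lies in $[n/2,3n/2]$. We can therefore fix $z$, $e$ and such a vector $k^0$ with
\[
\mathsf A(z,k^0+e)-\mathsf A(z,k^0)\ge1/800 .
\]

Let $a=\lfloor n/2\rfloor$, and let $\xi\in\{0,1\}^{nN-n}$ have weight $a$ or $a+1$. For each $r$ with $e_r=0$, choose a uniform table with count $k_r^0$. For each $r$ with $e_r=1$, append to $\xi$ a string of $n$ bits with $k_r^0-a$ ones, and permute the result at random. Then replace each one by $z_r$, and each zero by an independent uniform element of $[N]\setminus\{z_r\}$.

The resulting tables are uniform with counts $k^0$ if $\xi$ has weight $a$, and with counts $k^0+e$ otherwise. A table query costs two queries to $\xi$. A constant number of repetitions of the algorithm therefore determines the weight of $\xi$. Since $nN-n-a\ge nN/4$, the algorithm makes $\Omega(n\sqrt N)=\Omega(T\sqrt{SY}/\log S)$ queries.\qed

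\subsection{Proofs of the corollaries}
\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:planning}]
The set $\mathcal K$ of plans satisfies $\ln|\mathcal K|\le2Y^{H-1}\ln A$. Put $\lambda=3\ln|\mathcal K|/\epsilon$, and run $n=\lceil3\lambda\sqrt T/\epsilon\rceil$ independent trackers with error $\epsilon/6$.

At each step, start from the output of tracker $i$ and simulate all action sequences of length $H$, as a tree. This takes at most $2A^H$ queries and determines a sampled return $X_i(h_t,\kappa)\in[0,1]$ for every plan. Let $\bar X$ be the average over $i$. The agent selects $\kappa_t$ with probability proportional to $\exp(\lambda\bar X(h_t,\kappa))$. If $\kappa_t^*$ maximizes $J_t$, the usual bound for this softmax rule gives
\begin{equation}
\E\bar X(h_t,\kappa_t)\ge\E\bar X(h_t,\kappa_t^*)-\ln|\mathcal K|/\lambda .
\label{eq:softmax}
\end{equation}

A tracker keeps only classical data between steps. For a fixed POMDP, we may therefore regard $X_i$ as a deterministic function of $(h_t,\kappa)$ and of a random string $\xi_i$ chosen in advance. Changing one $\xi_i$ changes each exponent $\lambda\bar X$ by at most $\lambda/n$. By Hoeffding's lemma, this changes the law of each selection by at most $\lambda^2/(2n^2)$ in KL divergence. By the chain rule and Pinsker's inequality, it changes the law of the whole transcript of plans and observations by at most $\lambda\sqrt T/(2n)\le\epsilon/6$ in total variation.

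Let $\kappa$ be either $\kappa_t$ or $\kappa_t^*$. Both are functions of the transcript. Generate the transcript with an independent copy of $\xi_i$, while evaluating $X_i$ with the original. This changes $\E X_i(h_t,\kappa)$ by at most $\epsilon/6$. In the new experiment, the conditional mean of $X_i$ given the transcript is the expected return of $\kappa$ from $\hat b_t$. Hence
\[
|\E\bar X(h_t,\kappa)-\E J_t(\kappa)|\le\epsilon/6+\E\,\TV(\hat b_t,b_t).
\]
The agent as a whole is a policy, so the time average of the last term is at most $\epsilon/6$. Combining this with \eqref{eq:softmax} bounds the average loss by $\epsilon/3+4\epsilon/6=\epsilon$. The cost is that of $n$ trackers and $nT$ trees.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bn}]
Build a POMDP whose step $t$ samples $X_t$. Its state consists of $X_t$ and the non-evidence variables among $X_1,\dots,X_t$ that have a later child, so $S\le2^{w+1}$. Its observation is $X_t$ if this is an evidence variable, and $0$ otherwise, so $Y=2$. The policy passes the earlier evidence values to the simulator as the action.

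The simulator has a circuit of size polynomial in the network. The history has the law of the evidence, and the posterior of the state sequence is the posterior of the network. The trajectory sampler of Theorem \ref{thm:quantum} now gives the result.
\end{proof}

\end{document}
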